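# A Short Proof of the Tensor Haar Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Coifman and Gavish showed that a function whose tensor Haar-like coefficients have small $\ell_p$ entropy is well approximated by its large coefficients on large rectangles. We derive their theorem, for all $0<p<2$ at once, from one inequality for orthogonal sums. That inequality is proved in a few lines from Pythagoras' theorem and an elementary integral. No interpolation theorem is invoked, and the constants no longer depend on the trees or on the dimension. Two of the four original assertions are false, as printed, for functions of very small entropy. We prove them at every entropy level at which they are true, and give the optimal replacement at the other levels.

**Key words:** Tensor Haar basis, Partition trees, $\ell_p$ entropy, Thresholding, Orthogonal sums

## 1 Introduction

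> ...it is an error to believe that rigor in the proof is the enemy of simplicity. - D. Hilbert [7]

A Haar coefficient can be negligible for two reasons: it may be small, or its basis function may live on a small set. In [9], Strömberg used the second reason to compress functions on $[0,1]^d$ with bounded mixed derivatives. In [4], Coifman and Gavish carried this idea over to data matrices and tensors organized by partition trees. Their main result, [4, Theorem 1], combines the two reasons and replaces the derivative condition by a bound on the $\ell_p$ sum of the coefficients. The framework was developed further in [1, 5, 6].

The proof in [4], which is the simplest one known to us, starts with a supremum estimate for Haar-like functions on balanced trees. It continues with three inequalities: one for the small coefficients, one for the small rectangles when $p\le1$, and one for the small rectangles when $p\ge1$. The last rests on the Riesz-Thorin theorem.

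We replace all four steps by a single observation. To bound $\int\min(g^2,t)$ for an orthogonal sum $g$, one may pay for each summand either its squared norm or $t$ times the measure of its support, whichever is cheaper. Integrating in $t$ turns this into a bound on $\int|g|^p$.

The device has a history. It is the $K$-functional method for the couple $(L_0,L_2)$, where $L_0$ measures the size of the support, and it goes back to Peetre and Sparr [8] (see also [2, Chapter 7]). The closest result we know is due to Cadilhac, Sukochev and Zanin. They use a similar splitting in [3, Lemma 2.7], and show in [3, Corollary 2.9] that a contraction on $L_0$ and $L_q$ is a contraction on $L_p$ for $0<p<q$. Our key inequality is an instance of that principle, and we do not claim it as new. Their proof of the corollary, like the proof in [4], separates $p\le1$ from $p>1$ and uses complex interpolation. Our contribution is to reduce the whole approximation theorem to one such inequality, to prove it directly, and to determine where the printed statement is valid. No cited result is used in the proofs.

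### 1.1 Outline

In §2 we fix notation. In §3.1 we recall the assertions of [4], and §3.2 contains the entire proof of the approximation theorem. In §3.3 we recover the original constants, and in §3.4 we treat the unit cube.

### 1.2 An example

Some correction to the printed statement is unavoidable. Take $p=1$ and the constant function $f\equiv\varepsilon$. Its only nonzero coefficient equals $\varepsilon$, so thresholding at level $\varepsilon$ returns zero, with $L_1$ error $\varepsilon$. Part 3 of [4, Theorem 1] bounds this error by a fixed multiple of $\varepsilon^{3/2}$, which is false for small $\varepsilon$.

The argument in [4] is valid for its bound on functions of entropy at most $1$. The slip comes when this normalization is removed by treating thresholding as a linear operator.

## 2 Tensor Haar-like bases

A *partition tree* on a finite set is a nested sequence of partitions, running from the trivial partition to the partition into singletons. Its cells are called *folders*. A *Haar-like basis* consists of the constant function $1$ together with, for each non-singleton folder, an orthonormal basis of the mean-zero functions that vanish off the folder and are constant on its subfolders. All integrals and inner products refer to the normalized counting measure $|\cdot|$.

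Let $X=X[1]\times\dots\times X[d]$, with a partition tree and a Haar-like basis on each factor. Products of basis functions, one from each factor, form the *tensor Haar-like basis* $\Psi=\{\psi_i\}_{i=1}^N$. The *rectangle* $R_i$ of $\psi_i$ is the product of the corresponding folders, where a constant factor corresponds to the whole of $X[\alpha]$.

The constants of [4] involve $\tau=\prod_\alpha\underline B[\alpha]^{-1}$, where $\underline B[\alpha]>0$ is a lower bound for the size of a subfolder relative to its parent in the tree on $X[\alpha]$. Note that $\tau\ge1$.

Our proof uses only three facts: $|X|=1$, the basis $\Psi$ is orthonormal, and $\psi_i$ vanishes outside $R_i$.

## 3 Small $\ell_p$-entropy yields a sparse approximation

### 3.1 Problem statement: Keeping large coefficients on large rectangles

Fix $0<p<2$ and $\varepsilon,\lambda>0$, and write $\|g\|_p=(\int_X|g|^p)^{1/p}$. For $f:X\to\mathbb R$ put $a_i=\langle f,\psi_i\rangle$ and

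$$e_p(f)=\sum_i|a_i|^p,\qquad A_\varepsilon f=\sum_{|a_i|^p>\varepsilon\text{ and }|R_i|>\varepsilon}a_i\psi_i,$$

$$E_\lambda=\left\{x\in X:\ |A_\varepsilon f(x)-f(x)|\ge\lambda\,\varepsilon^{\frac1p-\frac12}\right\}.$$

With $K=\tau^{\frac1p-\frac12}+1$, the four assertions of [4, Theorem 1] are as follows.

- **(i)** $A_\varepsilon f$ has at most $e_p(f)/\varepsilon$ terms.
- **(ii)** If $p\le1$ and $e_p(f)\le1$, then $\|A_\varepsilon f-f\|_p\le(\tau^{p/2}+1)^{1/p}\,\varepsilon^{\frac1p-\frac12}$.
- **(iii)** If $p\ge1$, then $\|A_\varepsilon f-f\|_p\le K\,\varepsilon^{\frac1p-\frac12}\,e_p(f)^{1/p}$.
- **(iv)** If $p\ge1$, then $|E_\lambda|\le\lambda^{-p}K^p\,e_p(f)$.

### 3.2 The approximation theorem

**Theorem 1.** *Let $\Psi$ be any orthonormal basis of the functions on $X$, with $\psi_i$ vanishing outside $R_i$. Let $0<p<2$, and write $e=e_p(f)$ and $M=\max(2e,\,e^{p/2})$.*

1. *Number of terms: $A_\varepsilon f$ has at most $e/\varepsilon$ terms.*
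2. *Mean error: if $e\le1$, then $\|A_\varepsilon f-f\|_p\le2^{1/p}\,\varepsilon^{\frac1p-\frac12}$.*
3. *Error in $L_p$: if $p\ge1$, then $\|A_\varepsilon f-f\|_p\le M^{1/p}\,\varepsilon^{\frac1p-\frac12}$.*
4. *Pointwise error: if $p\ge1$, then $|E_\lambda|\le\lambda^{-p}M$.*

*Proof.* Each retained term contributes more than $\varepsilon$ to $e$, which gives part 1. The other parts come from one estimate.

**Key inequality:** If the functions $g_j$ are pairwise orthogonal and $g_j$ vanishes outside $S_j$, then

$$\int_X\Big|\sum_jg_j\Big|^p\le\sum_j\|g_j\|_2^p\,|S_j|^{1-\frac p2}.\tag{1}$$

We apply (1) first and prove it afterwards. Collect the terms with small coefficients into a single function:

$$h=\sum_{|a_i|^p\le\varepsilon}a_i\psi_i,\qquad s=\sum_{|a_i|^p\le\varepsilon}|a_i|^p,\qquad\text{so that}\qquad\|h\|_2^2=\sum_{|a_i|^p\le\varepsilon}a_i^2\le\varepsilon^{\frac2p-1}s .$$

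The error $f-A_\varepsilon f$ is the orthogonal sum of $h$, which is supported in $X$, and of the terms $a_i\psi_i$ with $|a_i|^p>\varepsilon$ and $|R_i|\le\varepsilon$. Hence (1) gives

$$\int_X|f-A_\varepsilon f|^p\le\varepsilon^{1-\frac p2}\left(s^{p/2}+e-s\right).\tag{2}$$

If $e\le1$, the bracket is at most $2$, which is part 2. If $p\ge1$, write $s=\theta^2e$ with $0\le\theta\le1$. The bracket is then

$$\theta^pe^{p/2}+(1-\theta^2)e\le\Big(\theta+\frac{1-\theta^2}2\Big)M\le M,$$

which is part 3. Part 4 follows from part 3 by Markov's inequality.

To prove (1), let $g=\sum_jg_j$, fix $t>0$, and put $J=\{j:\ t|S_j|<\|g_j\|_2^2\}$. At every point of $X$,

$$\min(g^2,t)\le t\sum_{j\in J}\mathbf 1_{S_j}+\Big(\sum_{j\notin J}g_j\Big)^2 .\tag{3}$$

Indeed, on $\bigcup_{j\in J}S_j$ the first term is at least $t$, and elsewhere the second term equals $g^2$. Integrating over $X$ and using orthogonality,

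$$\int_X\min(g^2,t)\le\sum_j\min\left(\|g_j\|_2^2,\ t|S_j|\right).\tag{4}$$

For $u,m>0$, splitting the integral at $t=u/m$ shows that

$$\int_0^\infty\min(u,tm)\,t^{\frac p2-2}\,dt=c_p\,u^{\frac p2}m^{1-\frac p2},\qquad c_p=\frac2p+\frac2{2-p},$$

and both sides vanish if $u$ or $m$ is zero. Now integrate (4) against $t^{\frac p2-2}\,dt$ and cancel $c_p$. The result is (1). □

### 3.3 The original constants and their range of validity

**Corollary 1.** *Let $\Psi$ be a tensor Haar-like basis. Assertions (i) and (ii) always hold. For $1\le p<2$ and $e>0$, the following alternative holds.*

1. *If $K^pe^{1-p/2}\ge1$, and in particular if $e\ge1$, then (iii) and (iv) hold for every $f$ with $e_p(f)=e$ and all $\varepsilon,\lambda>0$.*
2. *If $K^pe^{1-p/2}<1$, then there are $f$ with $e_p(f)=e$ and $\varepsilon,\lambda>0$ for which (iii) and (iv) both fail, while parts 3 and 4 of Theorem 1 are equalities.*

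*Proof.* Since $\tau\ge1$, parts 1 and 2 of Theorem 1 imply (i) and (ii). For the same reason, $K^p\ge2$ when $p\ge1$.

In the first case, $K^pe$ is at least $2e$ and at least $e^{p/2}$. Thus $M\le K^pe$, and parts 3 and 4 imply (iii) and (iv).

In the second case, $e^{p/2}>K^pe\ge2e$, so $M=e^{p/2}>K^pe$. Take $f\equiv e^{1/p}$, $\varepsilon=e$ and $\lambda=e^{1/2}$. The constant $1$ belongs to $\Psi$, so $e_p(f)=e$ and $A_\varepsilon f=0$. Consequently

$$\|A_\varepsilon f-f\|_p=e^{1/p}=M^{1/p}\varepsilon^{\frac1p-\frac12},\qquad|E_\lambda|=1=\lambda^{-p}M .$$

Both values exceed the bounds in (iii) and (iv). □

The bounds in (iii) and (iv) hold for *every* $f$ if the coefficient threshold is scaled with $f$. For $f\ne0$ and $e=e_p(f)$, let

$$\tilde A_\varepsilon f=e^{1/p}A_\varepsilon\big(e^{-1/p}f\big).$$

This keeps the terms with $|a_i|^p>\varepsilon e$ and $|R_i|>\varepsilon$. Apply parts 1 and 2 of Theorem 1 to $e^{-1/p}f$, which has entropy $1$. We find that $\tilde A_\varepsilon f$ has at most $1/\varepsilon$ terms and that, for all $0<p<2$,

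$$\|\tilde A_\varepsilon f-f\|_p\le2^{1/p}\,\varepsilon^{\frac1p-\frac12}\,e_p(f)^{1/p}.$$

By Markov's inequality, the corresponding exceptional set has measure at most $2\lambda^{-p}e_p(f)$.

### 3.4 The Euclidean case

Let $X=[0,1]^d$ with Lebesgue measure, and let $\Psi$ be the classical tensor Haar basis, constant factors included. Suppose that $f\in L_1$ and $e_p(f)<\infty$. The coefficients are then square summable, so the Haar series converges in $L_2$. Its sum has the same integral as $f$ over each dyadic cube, and so equals $f$ almost everywhere.

The proof of (1) applies to countable orthogonal sums that converge in $L_2$. Inequality (3) holds almost everywhere, and Tonelli's theorem justifies the integration in $t$. Theorem 1 therefore holds on the cube, as does Corollary 1 with $\tau=1$. This gives parts 1-4 of [4, Theorem 4], with the same necessary correction at small entropy.

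## 4 Conclusion

The approximation theorem of Coifman and Gavish follows from two observations:

1. The error is an orthogonal sum of one function of small $L_2$ norm and of functions with small supports.
2. The truncated square of an orthogonal sum obeys the pointwise bound (3), and $|g|^p$ is a superposition of truncated squares.

Neither the balance of the trees nor the product structure enters. The geometry determines which basis functions have small support and how small $e_p(f)$ is, and orthogonality does the rest.
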